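# OPTIMAL SHARING OF PATHS ACROSS EXERCISE DATES IN AMERICAN OPTION PRICING

Claude

*Autonomous unpublished manuscript*

Regression methods for American options fit one function at each exercise date, usually from a single set of simulated paths. Importance sampling can make any one of these regressions efficient, but different dates call for different sampling distributions. We ask how well one distribution can serve them all. The smallest attainable variance per path, in the worst case over dates and over responses with unit second moment, turns out to be itself the value of an optimal stopping problem. We evaluate it for polynomials of degree $K\to\infty$ in one variable. For Brownian motion, dates $T/m,2T/m,\dots,T$ and responses depending on present and future states, it is asymptotic to $\pi^{-1}K\log m$, provided $m\to\infty$ and $\log\log m=o(K)$. For responses depending on the whole path and a sufficiently fine uniform grid on $[a,b]$, $a>0$, it is asymptotic to $\frac12K^2\log(b/a)$ for Brownian motion and to $\frac23K^3(b-a)$ for geometric Brownian motion. In these cases no algorithm, even one choosing its paths adaptively, improves the worst-case number of paths by more than a constant factor.

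**1. Introduction.** The methods of Longstaff and Schwartz [12] and Tsitsiklis and Van Roy [20] price an American option by working backward through its exercise dates. At each date they regress a later cash flow or option value on functions of the current state. Much of their economy comes from using the same simulated paths in every regression.

Glasserman and Yu [9] showed that the number of paths required can be enormous. With polynomials of degree $K$, their worst-case sample size is exponential in $K$ for Brownian motion and exponential in $K^2$ for geometric Brownian motion. Gerhold [8] extended this analysis to Lévy models. Egloff [6] and Zanger [21] obtained much milder requirements for bounded or truncated approximations. All these results concern paths drawn from the pricing measure.

The sampling measure can also be changed. For a single regression on $D$ functions the best choice is known from Hampton and Doostan [10] and Cohen and Migliorati [4]. One tilts the law of the state by the sum $\kappa$ of the squares of an orthonormal basis, and the variance per path is then at most $D$. With $m$ dates there are $m$ such tilts, and mixing them gives $mD$. Arras, Bachmayr and Cohen [1] recycle samples across nested spaces of functions of one state, but the spaces at different dates are not nested. In option pricing, Rasmussen [15] disperses the initial state, and Bayer, Redmann and Schoenmakers [2] regress under reference measures of the user's choice. We know of no earlier determination of the best distribution of paths for all dates together.

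This paper determines it. The optimal variance $\Lambda$ is the value of an option that pays $\kappa$ on exercise. If responses depend on the past, this is an American option. If they depend on the future, as Longstaff–Schwartz cash flows do, it is an American option in reversed time. If they depend on the whole path, so that each path must carry a single weight, it is a lookback option.

We evaluate $\Lambda$ in the two settings of [9]. On a sufficiently fine uniform grid in a fixed interval $[a,b]$, $a>0$, its behavior as $K\to\infty$ is as follows.

| Responses depend on | Brownian motion | Geometric Brownian motion |
|---|---|---|
| the past, or the future | $K\{1+\pi^{-1}\log(b/a)\}$ | of order $K$ |
| the whole path | $\frac12K^2\log(b/a)$ | $\frac23K^3(b-a)$ |

We also treat coarser grids. In the Brownian case with future-dependent responses, dispersing the initial state is asymptotically optimal among all sampling measures, and the initial density to use is essentially an envelope of semicircles. In all these cases $\Lambda$ gives the number of paths needed by any algorithm, up to a constant. It also gives the number needed for weighted least squares to be stable at every date, up to a logarithm.

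Like [9], this is a worst-case analysis. The lower bounds on error range over all square-integrable responses with the stated dependence, and we do not claim that a particular option price needs this many paths. The lower bounds for stability do not involve the response at all. Responses are held fixed except in Theorem 6, which treats a complete backward induction.

Section 2 formulates the problem and reduces it to optimal stopping. Section 3 evaluates the two American values and Section 4 the lookback value. Section 5 derives sample sizes. The lemmas of Sections 3 and 4 are proved in Section 6.

**2. Problem formulation.** We first describe the estimators and then identify the best sampling measure.

2.1. *Regression on shared paths.* Fix dates $0<t_1<\dots<t_m$ and let $S_n=S(t_n)$ be the state of a Markov process in $\mathbb R^d$. Write $\mathsf P$ for the law of $(S_1,\dots,S_m)$ and $\mathsf E$ for its expectation. Let $\psi_n$ be the vector of $D$ basis functions used at date $n$. We assume throughout:

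(A0) The first component of $\psi_n$ is $1$, $\mathsf E[\psi_n(S_n)\psi_n(S_n)^\top]=I$, and the law of $S_n$ has no atoms.

Orthonormality is only a choice of coordinates. It makes the Euclidean norm of a coefficient vector equal to the $L^2$ norm of the fitted function. Some results also use:

(A1) The state is scalar and $\psi_n$ spans the polynomials of degree at most $K\ge1$, so that $D=K+1$.

The regression of a response $Y$ at date $n$ has coefficients $\beta=\mathsf E[Y\psi_n(S_n)]$. We allow any $Y$ measurable with respect to $\mathcal G_n$, and consider three choices:
$$\mathcal G_n^{\rm past}=\sigma(S_1,\dots,S_n),\qquad \mathcal G_n^{\rm fut}=\sigma(S_n,\dots,S_m),\qquad \mathcal G_n^{\rm all}=\sigma(S_1,\dots,S_m).$$
The second covers the cash flow from a fixed Markov exercise rule applied after date $n$, as well as its residual from any function of $S_n$.

A sampling measure is a probability $\mathsf Q$ with density $Z>0$ relative to $\mathsf P$. Its likelihood ratio on $\mathcal G_n$ is $Z_n=\mathsf E[Z\mid\mathcal G_n]$. From $N$ independent paths with law $\mathsf Q$, form
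$$\tilde\beta=\frac1N\sum_{i=1}^N\frac{Y^{(i)}\psi_n(S_n^{(i)})}{Z_n^{(i)}},\qquad 
\hat\Psi_n=\frac1N\sum_{i=1}^N\frac{\psi_n(S_n^{(i)})\psi_n(S_n^{(i)})^\top}{Z_n^{(i)}}.\tag{1}$$
These are unbiased for $\beta$ and $I$. When $\mathsf Q=\mathsf P$, $\tilde\beta$ is the quasi-regression estimator of [9]. The weighted least-squares estimator is $\hat\Psi_n^{-1}\tilde\beta$. The worst-case variance per path is
$$R(\mathsf Q)=\max_n\ \sup\bigl\{N\,\mathsf E_{\mathsf Q}|\tilde\beta-\beta|^2:\ Y\text{ is }\mathcal G_n\text{-measurable},\ \mathsf EY^2\le1\bigr\}.$$

We normalize $Y$, whereas [9] normalizes $\beta$. Under that convention our upper bounds must be multiplied by $\mathsf EY^2$, which may be exponentially large. The change of normalization does not by itself remove the difficulty found there. For Brownian motion under $\mathsf P$, take $Y$ to be the normalized Hermite polynomial of degree $K$ at $t_2$. The proof of Theorem 1 in [9] then gives a variance at $t_1$ of $(1+2\sqrt{t_1/t_2})^{2K}$, up to polynomial factors.

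2.2. *Reduction to optimal stopping.* Put $\kappa_n=|\psi_n(S_n)|^2$, so that $\kappa_n\ge1$ and $\mathsf E\kappa_n=D$. Call a random index $\nu\in\{1,\dots,m\}$ *admissible* if $\{\nu=n\}\in\mathcal G_n$ for each $n$, and define
$$\Lambda=\sup_{\nu\ \rm admissible}\mathsf E\kappa_\nu .$$
Thus $\Lambda^{\rm past}$ is a supremum over stopping times, $\Lambda^{\rm fut}$ is a supremum over stopping times of the reversed sequence, and $\Lambda^{\rm all}=\mathsf E\max_n\kappa_n$. Each lies between $D$ and $mD$.

THEOREM 1. *Under* (A0), *for each of the three choices of $\mathcal G_n$,*
$$\min_{\mathsf Q}R(\mathsf Q)=\Lambda .$$

PROOF. We have $N\mathsf E_{\mathsf Q}|\tilde\beta-\beta|^2=\mathsf E[Y^2\kappa_n/Z_n]-|\beta|^2$. Suppose $\{\kappa_n/Z_n>x\}$ has positive probability. The responses supported on this event form an infinite-dimensional space, so one of them has $\mathsf EY^2=1$ and $\beta=0$. Hence
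$$R(\mathsf Q)=\max_n\operatorname{ess\,sup}\ \kappa_n/Z_n.\tag{2}$$
For admissible $\nu$ it follows that
$$\mathsf E\kappa_\nu\le R(\mathsf Q)\sum_n\mathsf E[Z_n;\nu=n]=R(\mathsf Q)\,\mathsf EZ=R(\mathsf Q).$$

For the converse we may assume that $\mathcal G_n$ increases with $n$, reversing the order of the dates if necessary. Let $U_m=\kappa_m$ and $U_n=\max\{\kappa_n,\mathsf E[U_{n+1}\mid\mathcal G_n]\}$. Then $\Lambda=\mathsf EU_1$, and the supremum is attained. The martingale
$$M_n=U_n+\sum_{j<n}\bigl(U_j-\mathsf E[U_{j+1}\mid\mathcal G_j]\bigr)$$
has mean $\Lambda$ and dominates $\kappa_n$. Taking $Z=M_m/\Lambda$ gives $\kappa_n/Z_n\le\Lambda$. □

The dominating martingale is the one used in the duality of Rogers [16] and Haugh and Kogan [11]. Bolia, Juneja and Glasserman [3] relate duality to importance sampling for the price of one given option. For $\mathcal G_n^{\rm all}$ the optimal density is $Z=\max_n\kappa_n/\Lambda^{\rm all}$, and minimizing (2) in that case is an instance of Theorem 3.1 of Eigel, Schneider and Trunschke [7].

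2.3. *Other estimators.* Suppose each date has an unknown $\mathcal G_n$-measurable response $Y_n$, with $\mathsf EY_n^2\le1$ and coefficients $\beta_n$. An *algorithm* selects $N$ paths, observes $Y_1,\dots,Y_m$ on each, and returns estimates $\hat\beta_1,\dots,\hat\beta_m$. It knows $\mathsf P$ and the basis, may randomize, and may choose each path in the light of earlier observations. A shifted or translated copy of a path counts as another path. Define
$$e_N=\inf_{\rm algorithms}\ \sup_{Y_1,\dots,Y_m}\ \max_n\ \mathsf{MSE}(\hat\beta_n).$$
Also let $\mathcal E$ be the event that $\hat\Psi_n\succeq\frac12I$ for all $n$. On this event weighted least squares is stable at every date.

THEOREM 2. *Assume* (A0), *and let $\nu$ be admissible with at most $m'$ possible values.*

(a) *We have $e_N\le\min\{1,\Lambda/N\}$. If* (A1) *holds, then*
$$e_N\ge\frac{\mathsf E\kappa_\nu}{8(N+m'K)}.$$

(b) *For an optimal $\mathsf Q$, the event $\mathcal E$ has probability at least $1-mDe^{-N/(8\Lambda)}$. If $\mathcal E$ has probability at least $1/2$ under some $\mathsf Q$, then $N\ge2\mathsf E\kappa_\nu-\frac32m'D$.*

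PROOF. (a) The upper bounds come from the zero estimator and Theorem 1. For the lower bound we use Bakhvalov's method of disjoint supports (see [13]).

The length of a smooth curve on the unit sphere is $\pi$ times its expected number of intersections with a uniformly random hyperplane through the origin [5]. By (A1), the curve $\psi_n/|\psi_n|$ therefore has length at most $\pi K$. Divide the state space into $2K$ intervals, each mapped to an arc of length at most $\pi/2$. On each interval the midpoint $v$ of its arc satisfies $v^\top\psi_n\ge|\psi_n|/\sqrt2$.

Partition the paths according to the value of $\nu$ and the interval containing $S_\nu$. This gives at most $2m'K$ sets. Put $\eta=\mathsf E\kappa_\nu/(2N+2m'K)$. The measure $\kappa_n\,\mathrm d\mathsf P$ has no atoms on $\mathcal G_n$, so each set can be cut into pieces of mass $\eta$ and a remainder of smaller mass. We obtain disjoint sets $A_1,\dots,A_{2N}$, with $A_j\in\mathcal G_{n_j}$ and $\mathsf E[\kappa_{n_j};A_j]=\eta$.

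The response $Y^j=(\kappa_{n_j}/\eta)^{1/2}\mathbf 1_{A_j}$ has unit second moment. Its coefficients at date $n_j$ satisfy $|\beta|\ge v^\top\beta\ge\sqrt{\eta/2}$.

Run any algorithm with all responses equal to zero. It visits at most $N$ of the sets, so it misses some particular $A_j$ with probability at least $1/2$. On that event its output is unchanged if $Y_{n_j}$ is replaced by $Y^j$ or by $-Y^j$. The average of the two squared errors is then at least $|\beta|^2$. Thus $e_N\ge\eta/4$.

(b) The matrix Chernoff bound [19] applies to a sum of independent positive semidefinite $D\times D$ matrices of norm at most $B$. If the sum has mean $I$, it has an eigenvalue below $1/2$ with probability at most $De^{-1/(8B)}$. By (2) we may take $B=\Lambda/N$, and we sum over $n$.

For the converse, write $\hat\Psi_n=\sum_ix_ix_i^\top$ as in (1). On $\mathcal E$,
$$D=\sum_ix_i^\top\hat\Psi_n^{-1}x_i\le\sum_i\min\{1,2|x_i|^2\}.$$
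Taking expectations under $\mathsf Q$ gives
$$D/2\le\mathsf E\min\{NZ_n,2\kappa_n\}\le N\,\mathsf E[Z;\nu=n]+2\,\mathsf E[\kappa_n;\nu\ne n].$$
Summing over the possible values of $\nu$ proves the claim. □

**3. Responses depending on the past or the future.** Let $W$ be a standard Brownian motion. As in [9], the *normal setting* has $S=W$ and the *lognormal setting* has $S(t)=e^{W(t)-t/2}$. In both, the basis spans the polynomials in $S$ of degree at most $K\ge1$. This defines $\kappa(t)$ for all $t>0$, with $\kappa_n=\kappa(t_n)$.

Except in Proposition 1, $W$ is scalar. We write $\phi_t$ for the $N(0,t)$ density and define $r_t$ by
$$\kappa(t)=r_t(W(t))/\phi_t(W(t)).\tag{3}$$

Suppose $\mathsf Q$ draws $W(0)$ from a density proportional to $g$ and then uses the original dynamics. Its likelihood ratio on $\mathcal G_n^{\rm fut}$ is the ratio of the two densities of $W(t_n)$. For this choice of $\mathcal G_n$, (2) gives
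$$g*\phi_{t_n}\ge r_{t_n}\ \text{ for all }n\quad\Longrightarrow\quad\Lambda^{\rm fut}\le R(\mathsf Q)\le\int g.\tag{4}$$

3.1. *Normal setting.* We begin with bounds that hold in every dimension and do not involve the number of dates.

PROPOSITION 1. *For Brownian motion in $\mathbb R^d$ and polynomials of total degree at most $K$,*
$$\max\{\Lambda^{\rm past},\Lambda^{\rm fut}\}\le D\Bigl(1+\frac{dK}{d+K}\log\frac{t_m}{t_1}\Bigr),\qquad
\Lambda^{\rm all}\le4eD\Bigl(1+K\log\frac{t_m}{t_1}\Bigr).$$

PROOF. Let $H_j$, $j\in\mathbb N_0^d$, be the orthonormal Hermite polynomials. Put $k_K=\sum_{|j|\le K}H_j^2$ and $X_t=W(t)/\sqrt t$, so that $\kappa(t)=k_K(X_t)$. The generator of $X$ is $\mathcal A/(2t)$, where $\mathcal A=\nabla^2-x\cdot\nabla$. With $\mathbf e_i$ the coordinate vectors,
$$\tfrac12\mathcal AH_j^2=-|j|H_j^2+\sum_ij_iH_{j-\mathbf e_i}^2.$$
Summing over $j$ and applying Itô's formula gives
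$$\mathrm d\kappa(t)=t^{-1}\{d\,k_{K-1}-K(k_K-k_{K-1})\}(X_t)\,\mathrm dt+t^{-1/2}\nabla k_K(X_t)\cdot\mathrm dW(t).\tag{5}$$
Discard the negative part of the expression in braces and note that $\mathsf Ek_{K-1}(X_t)=DK/(d+K)$. Optional sampling then bounds $\Lambda^{\rm past}$.

The processes $X_t$ and $X_{1/t}$ have the same law. Hence $\Lambda^{\rm fut}$ for the dates $t_n$ equals $\Lambda^{\rm past}$ for their reciprocals, and obeys the same bound.

Finally, cover $[t_1,t_m]$ by at most $1+K\log(t_m/t_1)$ intervals $[s,se^{1/K}]$. On each, $\kappa(t)$ is at most the sum of the squares of the martingales $(t/s)^{|j|/2}H_j(X_t)$. Their second moments are at most $e$, so Doob's inequality bounds the expected maximum of $\kappa$ there by $4eD$. □

In one dimension we can find the exact constant. Define
$$f(u)=\frac4\pi\arctan e^{u/2}-1,\qquad \alpha=1+\sum_{n=1}^{m-1}f\Bigl(\log\frac{t_{n+1}}{t_n}\Bigr).$$
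We will use the elementary relations
$$f'(u)=\frac1{\pi\cosh(u/2)},\qquad f(u)=\frac4\pi\int_{e^{-u/2}}^1\frac{\mathrm dx}{1+x^2}\ge\frac{1-e^{-u/2}}2.\tag{6}$$
The dates may depend on $K$, subject to the following condition.

(B1) The ratios $t_{n+1}/t_n$ are bounded by a constant $\rho$, and $\log(1+\log(t_m/t_1))=o(K)$.

THEOREM 3. *In the normal setting under* (B1), *as $K\to\infty$,*
$$\Lambda^{\rm fut}\sim\alpha K,\qquad\Lambda^{\rm past}\sim\alpha K.$$
*The first value is attained asymptotically by randomizing $W(0)$, and the second by adding a random constant drift.*

Since $f(u)=u/\pi+O(u^3)$, the constant $\alpha$ tends to $1+\pi^{-1}\log(b/a)$ as the dates fill $[a,b]$. For $t_n=nT/m$ it equals $\pi^{-1}\log m+O(1)$.

The proof compares $r_t$ with the semicircle of mass $D$,
$$q_t(w)=\frac1{2\pi t}\sqrt{(4Dt-w^2)^+}.$$
The next lemma is a known form of the semicircle law. A short proof is given in Section 6.

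LEMMA 1. *As $K\to\infty$, $\sup|r_1-q_1|=o(\sqrt D)$ and $\int|r_1-q_1|=o(D)$. Also, $r_1(x)\le e^{-x^2/12}$ for $x^2\ge16D$.*

PROOF OF THEOREM 3. Taking reciprocals of the dates preserves $\alpha$ and (B1), and time inversion turns a starting point into a drift. It therefore suffices to treat $\Lambda^{\rm fut}$.

We first integrate the envelope of the semicircles. Set $w_1=0$, $w_{m+1}=\infty$ and
$$w_n=\{4D/(t_{n-1}^{-1}+t_n^{-1})\}^{1/2},\qquad2\le n\le m.$$
These numbers increase. We have $q_{t_n}(w)\ge q_{t_{n-1}}(w)$ when $|w|\ge w_n$, and the reverse inequality otherwise. So $q_{t_n}$ is the largest of the semicircles on $w_n\le|w|<w_{n+1}$.

The mass of $q_t$ on $|w|<2\sqrt{Dt}\sin\varphi$ is $D(2\varphi+\sin2\varphi)/\pi$. The point $w_{n+1}$ corresponds to $\varphi=\arctan\sqrt{t_{n+1}/t_n}$ at $t_n$, and to $\pi/2-\varphi$ at $t_{n+1}$. The two masses differ by $D(4\varphi/\pi-1)$. Summing over $n$,
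$$\int\max_nq_{t_n}=\sum_n\int_{w_n\le|w|<w_{n+1}}q_{t_n}=\alpha D.\tag{7}$$

For the upper bound, fix $\varepsilon\in(0,1)$. For all large $K$,
$$r_1\le q_1*\phi_1+\varepsilon D\phi_{D+1}.$$
Indeed, on $x^2\le16D$ the last term is at least a constant times $\varepsilon\sqrt D$, while both $r_1-q_1$ and $q_1-q_1*\phi_1$ are uniformly $o(\sqrt D)$. Elsewhere the last term exceeds $e^{-x^2/12}$. By Brownian scaling, (4) applies to
$$g=\max_nq_{t_n}+\varepsilon D\max_n\phi_{Dt_n}.$$
For $t'>t$ we have $\phi_{t'}\ge\sqrt{t/t'}\,\phi_t$, and so $\int(\phi_{t'}-\phi_t)^+\le1-\sqrt{t/t'}$. With (6) this gives $\int\max_n\phi_{Dt_n}\le2\alpha$. Hence $\Lambda^{\rm fut}\le(1+2\varepsilon)\alpha D$.

For the lower bound we thin the dates. Keep $t_1$, and repeatedly keep the first date that is at least $e^\varepsilon$ times the last one kept. Let $m'$ and $\alpha'$ refer to the retained dates. Their successive ratios are at most $e\rho$, and
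$$m'\le\alpha'/f(\varepsilon),\qquad\log m'=o(K).$$

Thinning changes $\alpha$ very little. A retained logarithmic gap has the form $U=v+u$, where $u$ is its last original gap and $v<\varepsilon$. Its original gaps contribute at most $v/\pi+f(u)$ to $\alpha$. By concavity and (6), this exceeds $f(U)$ by at most
$$v\{\pi^{-1}-f'(U)\}\le\varepsilon\pi^{-1}(1-e^{-U/2})\le\varepsilon f(U).$$
Dates after the last retained one contribute at most $\varepsilon$. Thus $\alpha\le(1+\varepsilon)\alpha'$.

Now relabel the retained dates, define the $w_n$ from them, and take the admissible index
$$\nu=\max\{n:|W(t_n)|\ge w_n\}.$$
Fix $\delta\in(0,1)$ and let $I_n=\{w:w_n\le|w|<(1-\delta)w_{n+1}\}$. Given $W(t_n)=w\in I_n$, the event $\nu\ne n$ requires $|W(t_j)-w|\ge\delta w_j$ for some $j>n$. Since $w_j^2\ge4Dt_j/(1+e\rho)$, its probability is at most
$$2m'\exp\{-2\delta^2D/(1+e\rho)\}\to0.$$
For $n<m'$ we have $w_{n+1}\le2\sqrt{Dt_n}$ and $q_{t_n}\le\pi^{-1}\sqrt{D/t_n}$. Restricting an integral in (7) to $I_n$ therefore loses at most $2\delta D$. By Lemma 1,
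$$\mathsf E\kappa_\nu\ge(1-o(1))\sum_n\int_{I_n}r_{t_n}\ge\alpha'D\Bigl(1-\frac{2\delta}{f(\varepsilon)}-o(1)\Bigr).$$
Let $K\to\infty$, then $\delta\to0$, then $\varepsilon\to0$. □

3.2. *Lognormal setting.* Fix $0<a<b$. In what follows, $c$ and $C$ denote positive constants depending only on $a$ and $b$, or only on $\rho$ under (B1).

LEMMA 2. *In the lognormal setting let $M(t)=\sum_{j=0}^Ke^{2jW(t)-2j^2t}$. Then $cM(t)\le\kappa(t)\le CM(t)$ on $[a,b]$.*

THEOREM 4. *In the lognormal setting, for any $K$ and any dates in $[a,b]$, both $\Lambda^{\rm past}$ and $\Lambda^{\rm fut}$ lie between $D$ and $CD$.*

PROOF. The process $M$ is a martingale with mean $D$, which bounds $\Lambda^{\rm past}$.

By Lemma 2, $r_t(w)\le C\sum_j\phi_t(w-2jt)$. With $\delta=\min\{a,1\}$,
$$\int_{-\delta}^{\delta}\phi_t(x-y)\,\mathrm dy=\phi_t(x)\int_{-\delta}^\delta\cosh(xy/t)e^{-y^2/(2t)}\,\mathrm dy\ge c\,\phi_t(x).$$
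The intervals $(2jt-\delta,2jt+\delta)$ are disjoint and lie in $[-1,2Kb+1]$. So (4) holds with $g$ equal to a constant $C$ on that interval and zero elsewhere. □

**4. One weight per path.** We next evaluate $\Lambda^{\rm all}=\mathsf E\max_n\kappa_n$ in both settings, under the following condition.

(B2) There are $m\ge2$ equally spaced dates from $t_1=a$ to $t_m=b$. Their spacing $\Delta=(b-a)/(m-1)$ may depend on $K$.

In the normal setting, put $L=K$ and let $\sqrt t\,\Theta_t$ have the semicircle law on $[-2,2]$. In the lognormal setting, put $L=K^2$ and let $\Theta_t$ be uniform on $[0,2]$. With $\Phi$ the standard normal distribution function, define
$$\vartheta(y)=\exp\Bigl\{-2\sum_{j\ge1}j^{-1}\Phi(-y\sqrt j/2)\Bigr\},\qquad y>0.$$
Up to a factor $2/y^2$, this is the overshoot function of sequential analysis [17]. The passage from grids to continuous time below follows the pattern of Pickands [14].

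THEOREM 5. *Assume* (B2) *in either setting, and let $K\to\infty$.*

(a) *If $L\Delta\to\infty$, then $\Lambda^{\rm all}\sim mK$.*

(b) *If $L\Delta\to\lambda\in(0,\infty)$, then $\Lambda^{\rm all}\sim KL\,J(\lambda)$, where*
$$J(\lambda)=\frac1\lambda\int_a^b\mathsf E\,\vartheta\bigl(|\Theta_t|\sqrt\lambda\bigr)\,\mathrm dt.$$

(c) *If $L\Delta\to0$, then $\Lambda^{\rm all}\sim\frac12K^2\log(b/a)$ in the normal setting and $\Lambda^{\rm all}\sim\frac23K^3(b-a)$ in the lognormal setting.*

*In particular, $\Lambda^{\rm all}$ is of order $K\min\{m,L\}$.*

By (a), with one weight per path, sharing paths asymptotically saves nothing until the number of dates is of order $L$.

The proof uses three lemmas. Let $\mathsf P_t$ have density $\kappa(t)/D$ relative to Wiener measure, and write $\mathsf E_t$ for its expectation. Under $\mathsf P_t$ the increments of $W$ after $t$ remain Brownian and independent of the past.

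LEMMA 3. *In both settings the following hold on $[a,b]$.*

(i) *There is a positive continuous supermartingale $M$ with $cM\le\kappa\le CM$.*

(ii) *We have $\mathrm d\log\kappa=\mu\,\mathrm dt+\sigma\,\mathrm dW$ with $|\mu|+\sigma^2\le CL$.*

(iii) *Let $t$ and $s\ge0$ depend on $K$, with $t\to t_*$, $s$ bounded and $t+s/L\le b$. Put $\Theta=W(t)/(t\sqrt L)$ and $B_s=\sqrt L\{W(t+s/L)-W(t)\}$. Under $\mathsf P_t$, $\Theta$ converges in law to $\Theta_{t_*}$, and*
$$\log\frac{\kappa(t+s/L)}{\kappa(t)}-\Bigl(\Theta B_s-\frac{\Theta^2s}2\Bigr)\to0\quad\text{in probability}.$$

LEMMA 4. *There is a function $\omega$ with $\omega(0+)=0$ and the following property. Suppose $\mathrm d\log X=\mu\,\mathrm dt+\sigma\,\mathrm dW$ on a compact interval, with $|\mu|+\sigma^2\le\ell$. For any grid of mesh at most $\Delta$ containing the endpoints,*
$$\mathsf E\max_{\rm grid}X\ge\{1-\omega(\ell\Delta)\}\,\mathsf E\sup X.$$

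LEMMA 5. *For a standard Brownian motion $B$,*
$$\vartheta(y)=\mathsf E\Bigl(1-\sup_{j\ge1}e^{yB_j-y^2j/2}\Bigr)^+,$$
*where $j$ runs over the integers. Moreover, $\vartheta(y)\sim y^2/2$ as $y\to0$.*

PROOF OF THEOREM 5. For nonnegative numbers, with an empty maximum read as zero,
$$\max_nx_n=\sum_n\Bigl(x_n-\max_{j>n}x_j\Bigr)^+.\tag{8}$$
Consequently
$$\Lambda^{\rm all}=D\sum_np_n,\qquad p_n=\mathsf E_{t_n}\Bigl(1-\max_{j>n}\kappa_j/\kappa_n\Bigr)^+.\tag{9}$$

We first show that distant dates do not affect $p_n$. Fix $\eta,A>0$. Lemma 3(i) and the maximal inequality for supermartingales give
$$\mathsf P_t\Bigl(\sup_{t+A/L\le t'\le b}\kappa(t')>\eta\kappa(t)\Bigr)\le\mathsf E_t\min\Bigl\{1,\frac{C\kappa(t+A/L)}{\eta\kappa(t)}\Bigr\}.$$
Apply Lemma 3(iii) along any convergent sequence of times, and use $\min\{1,x\}\le\sqrt x$ in the limit. The limit is at most $(C/\eta)^{1/2}\,\mathsf Ee^{-A\Theta_b^2/8}$. Since $\Theta_b\ne0$ almost surely,
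$$\lim_{A\to\infty}\ \limsup_{K\to\infty}\ \sup_{a\le t\le b}\mathsf P_t\Bigl(\sup_{t+A/L\le t'\le b}\kappa(t')>\eta\kappa(t)\Bigr)=0.\tag{10}$$
If $L\Delta\to\infty$, it follows that $p_n\to1$ uniformly in $n$. This proves (a).

Suppose $L\Delta\to\lambda$ and $t_n\to t<b$. Lemma 3(iii) gives the joint limit of any fixed number of the ratios $\kappa_{n+j}/\kappa_n$, and (10) controls the others. By Lemma 5, $p_n\to\mathsf E\vartheta(|\Theta_t|\sqrt\lambda)$. Bounded convergence gives $\Delta\sum_np_n\to\lambda J(\lambda)$, proving (b).

For (c), Lemmas 3(ii) and 4 show that $\Lambda^{\rm all}\sim\mathsf E\sup_{[a,b]}\kappa$. Apply the same lemmas and (b) to an auxiliary grid with spacing asymptotic to $\lambda/L$. Every limit point of $\mathsf E\sup\kappa/(KL)$ then lies between $J(\lambda)$ and $J(\lambda)/\{1-\omega(C\lambda)\}$, for small $\lambda$. The $\Theta_t$ are uniformly bounded, so Lemma 5 yields
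$$J(0+)=\frac12\int_a^b\mathsf E\Theta_t^2\,\mathrm dt.$$
Here $\mathsf E\Theta_t^2$ is $1/t$ in the normal setting and $4/3$ in the lognormal setting. This proves (c). The last assertion follows by passing to subsequences along which $L\Delta$ converges in $[0,\infty]$. □

**5. Number of paths.** We now convert the values of $\Lambda$ into sample sizes, first for fixed responses and then for a backward induction.

5.1. *Critical sample sizes.* In our examples the two sides of Theorem 2 match.

COROLLARY 1. *In each of the situations of Theorems 3, 4 and 5, for all large $K$ and all $N$,*
$$c\min\{1,\Lambda/N\}\le e_N\le\min\{1,\Lambda/N\}.$$
*Thus $e_N\to0$ if and only if $N/\Lambda\to\infty$. Moreover, $\mathcal E$ has probability below $1/2$ under every $\mathsf Q$ if $N<c\Lambda$. It has probability at least $1-\delta$ under an optimal $\mathsf Q$ if $N\ge8\Lambda\log(mD/\delta)$.*

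PROOF. By Theorem 2, it suffices to find an admissible $\nu$ with at most $m'$ values such that
$$\mathsf E\kappa_\nu\ge\tfrac78m'D\qquad\text{and}\qquad m'D\ge c\Lambda.$$
For Theorem 4, take $\nu$ constant.

For Theorem 3, thin the dates as in its proof, with $6$ in place of $\varepsilon$. The retained dates satisfy (B1), and $f(6)>0.9$. Theorem 3 applied to them gives the first inequality. The second follows from $\alpha\le1+m'(6+\log\rho)/\pi$.

For Theorem 5, note that (9) holds for any set of dates. By (10) there is an $A$ such that, for large $K$, all $p_n\ge7/8$ whenever the dates are at least $A/L$ apart. Keep every $\lceil A/(L\Delta)\rceil$th date, and let $\nu$ maximize $\kappa_n$ among those kept. Then $m'\ge c\min\{m,L\}$. □

5.2. *Backward induction.* Let $h_n$ be the discounted exercise payoffs, and let $\Pi_n$ be the $L^2(\mathsf P)$ projection on the span of $\psi_n(S_n)$. The approximate dynamic program of [9, 20] is
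$$C_m=0,\qquad V_n=\max\{h_n,C_n\},\qquad C_n(S_n)=\Pi_nV_{n+1}(S_{n+1}).$$

Draw one set of $N$ paths with density $Z=\max_n\kappa_n/\Lambda^{\rm all}$, and put $\|X\|_N^2=N^{-1}\sum_i(X^{(i)})^2/Z^{(i)}$. Define $\hat C_n$ and $\hat V_n$ by the same recursion, replacing $\Pi_n$ with the least-squares projection $\hat\Pi_n$ for this norm. The advantage of a single weight is that all the $\hat\Pi_n$ are contractions in one norm.

THEOREM 6. *If* (A0) *holds and the payoffs are square integrable, then $\mathcal E$ has probability at least $1-mDe^{-N/(8\Lambda^{\rm all})}$, and*
$$\mathsf E_{\mathsf Q}\Bigl[\max_n\|\hat C_n-C_n\|_{L^2(S_n)}^2;\ \mathcal E\Bigr]\le\frac{4m\Lambda^{\rm all}}N\sum_{n=1}^m\mathsf Eh_n(S_n)^2.$$
*Here $L^2(S_n)$ refers to the law of $S_n$ under $\mathsf P$.*

PROOF. The first claim is Theorem 2(b). Put $\xi_n=V_{n+1}(S_{n+1})-C_n(S_n)$. On $\mathcal E$,
$$\hat C_n-C_n=\hat\Pi_n(\hat V_{n+1}-V_{n+1})+\hat\Pi_n\xi_n.$$
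Since $|\hat V_{n+1}-V_{n+1}|\le|\hat C_{n+1}-C_{n+1}|$, induction gives $\|\hat C_n-C_n\|_N\le\sum_{j=n}^{m-1}\|\hat\Pi_j\xi_j\|_N$.

Let $\tilde\beta_j$ be the estimator (1) for the response $\xi_j$, whose true coefficients vanish. On $\mathcal E$ we have $\|\hat\Pi_j\xi_j\|_N^2=\tilde\beta_j^\top\hat\Psi_j^{-1}\tilde\beta_j\le2|\tilde\beta_j|^2$, and therefore
$$\|\hat C_n-C_n\|^2_{L^2(S_n)}\le2\|\hat C_n-C_n\|_N^2\le4m\sum_j|\tilde\beta_j|^2.$$
Theorem 1 gives $\mathsf E_{\mathsf Q}|\tilde\beta_j|^2\le\Lambda^{\rm all}\,\mathsf E\xi_j^2/N$. Finally,
$$\mathsf E\xi_j^2=\mathsf EV_{j+1}^2-\mathsf EC_j^2\le\mathsf Eh_{j+1}^2+\mathsf EC_{j+1}^2-\mathsf EC_j^2,$$
and the last two terms telescope to a nonpositive sum. □

For payoffs with bounded second moments, a number of shared paths polynomial in $D$ and $m$ thus suffices, without truncation. The convergence is to $C_n$. Its distance from the true continuation value is a separate question of approximation.

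**6. Proofs of the lemmas.**

6.1. *Normal setting.*

PROOF OF LEMMA 1. The recurrence $xH_j=\sqrt{j+1}\,H_{j+1}+\sqrt j\,H_{j-1}$ gives
$$\int x^{2p}H_j^2\phi_1\sim\binom{2p}pj^p\qquad(j\to\infty),$$
and odd moments vanish. After division of the variable by $\sqrt D$, the law with density $H_D^2\phi_1$ therefore tends to the arcsine law on $[-2,2]$. Averaging over $j\le K$ shows that the densities $\bar r(y)=r_1(\sqrt Dy)/\sqrt D$ have limiting even moments $\binom{2p}p/(p+1)$. These are the moments of the semicircle density $\bar q$ on $[-2,2]$. Both limit laws are continuous, so in both cases the distribution functions converge uniformly.

The recurrence and $H_j'=\sqrt j\,H_{j-1}$ also give $r_1'=-\sqrt D\,H_DH_K\phi_1$. By the Cauchy–Schwarz inequality, for $y<y'$,
$$|\bar r(y')-\bar r(y)|^2\le\int_{\sqrt Dy}^{\sqrt Dy'}H_D^2\phi_1.$$
Hence $\bar r(y)$ is uniformly close to its average over $[y,y+\delta]$ when $\delta$ is small and $K$ is large. For fixed $\delta$ these averages converge uniformly to those of $\bar q$. So $\bar r\to\bar q$ uniformly, and also in $L^1$ by Scheffé's lemma.

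For the tail, use Mehler's formula $\sum_jz^jH_j(x)^2=(1-z^2)^{-1/2}e^{zx^2/(1+z)}$ at $z=1/2$. It gives $r_1(x)\le2^Ke^{-x^2/6}$, which is at most $e^{-x^2/12}$ when $x^2\ge16D$. □

PROOF OF LEMMA 3, NORMAL CASE. With $d=1$, the drift in (5) is $t^{-1}(k_K-DH_K^2)(X_t)$. It lies between $-K\kappa/t$ and $\kappa/t$. So $\kappa(t)/t$ is a supermartingale, proving (i). Also $|k_K'|\le2\sum_{j\le K}\sqrt j\,|H_jH_{j-1}|\le2\sqrt K\,k_K$, and (ii) follows.

The convergence of $\Theta$ follows from Lemma 1. Put $t'=t+s/L$. In either setting,
$$\log\frac{\phi_t(W(t))}{\phi_{t'}(W(t'))}=\frac t{t'}\Bigl(\Theta B_s-\frac{\Theta^2s}2\Bigr)+\frac{B_s^2}{2Lt'}+\frac12\log\frac{t'}t.$$
By (3), it remains to prove
$$r_{t'}(W(t'))/r_t(W(t))\to1\quad\text{in }\mathsf P_t\text{-probability}.\tag{11}$$
Here $r_t(W(t))=\sqrt{D/t}\;\bar r(W(t)/\sqrt{Dt})$. The arguments of $\bar r$ at $t$ and $t'$ differ by a quantity tending to zero in probability, and their limiting law has density $\bar q$. Since $\bar r\to\bar q$ uniformly, and $\bar q$ is continuous and almost surely positive under that law, (11) follows. □

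6.2. *Lognormal setting.*

PROOF OF LEMMA 2. The variables $\chi_j=e^{jW(t)-j^2t}$, $0\le j\le K$, span the polynomials in $S(t)$ of degree at most $K$. Their Gram matrix is $G_{jl}(t)=e^{-(j-l)^2t/2}$. Thus $\kappa=\chi^\top G^{-1}\chi$ and $M=|\chi|^2$.

The matrix $G$ is Toeplitz. By Poisson summation its symbol is
$$\sum_{l\in\mathbb Z}e^{-l^2t/2}e^{ilx}=2\pi\sum_{l\in\mathbb Z}\phi_t(x-2\pi l),$$
which is continuous and positive on $[a,b]\times[0,2\pi]$. Hence $cI\preceq G(t)\preceq CI$ for every $K$. □

PROOF OF LEMMA 3, LOGNORMAL CASE. Part (i) is Lemma 2. The absolute row sums of the symmetric matrix $G'(t)$ are bounded, so $G^{-1}$ and its time derivative are bounded in operator norm. As a function of $(t,w)$, the vector $\chi$ satisfies
$$|\partial_w\chi|\le K|\chi|,\qquad|\partial_w^2\chi|\le K^2|\chi|,\qquad|\partial_t\chi|\le K^2|\chi|.$$
Itô's formula now gives (ii).

Write $r_t(w)=v^\top G^{-1}v$ with $v_j=\phi_t(w-2jt)^{1/2}$. Then $v_jv_l=G_{jl}\,\phi_t(w-(j+l)t)$. For bounded Lipschitz $F$,
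$$\int F\Bigl(\frac w{Kt}\Bigr)v_jv_l\,\mathrm dw=F(2j/K)\,G_{jl}+O\Bigl(\frac{1+|j-l|}K\,G_{jl}\Bigr).$$
The error matrix has absolute row and column sums $O(1/K)$, and hence operator norm $O(1/K)$. Multiplying by $G^{-1}$ and taking the trace gives
$$D\,\mathsf E_tF(\Theta)=\sum_{j=0}^KF(2j/K)+O(1).$$
So $\Theta$ is asymptotically uniform on $[0,2]$.

To prove (11), put $\theta=w/t$, so that $v_j=(2\pi t)^{-1/4}e^{-t(\theta-2j)^2/4}$. The vector $v$ and its derivatives in $t$ and $\theta$ have Euclidean norms bounded independently of $K$. Thus $r_t(t\theta)$ is uniformly Lipschitz in $(t,\theta)$. It is also at least $c$ when $0\le\theta\le2K$, and $W(t)/t$ lies in this range with probability tending to one. Finally,
$$\frac{W(t')}{t'}-\frac{W(t)}t=\frac{B_s-\Theta s}{Kt'}\to0$$
in probability. This gives (11). □

6.3. *Maxima.*

PROOF OF LEMMA 4. Let $\tau$ be the first time at which $X\ge x$, and let $\tau'\ge\tau$ be the next grid point. Put $\delta^2=\ell\Delta+\sqrt{\ell\Delta}$. On the event that $\tau$ occurs, the conditional expectation of $|\log(X_{\tau'}/X_\tau)|$ given the history up to $\tau$ is at most $\delta^2$. Markov's inequality gives
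$$\mathsf P\bigl(\max_{\rm grid}X\ge e^{-\delta}x\bigr)\ge(1-\delta)\,\mathsf P(\sup X\ge x).$$
Integrate over $x$ and take $1-\omega=e^{-\delta}(1-\delta)$. □

PROOF OF LEMMA 5. Let $\zeta_j=yB_j-y^2j/2$ and $a_n=\mathsf E\max_{0\le j\le n}e^{\zeta_j}$. By (8), independence of increments and $\mathsf Ee^{\zeta_j}=1$,
$$a_n=\sum_{i=0}^n\mathsf E\Bigl(1-\max_{1\le j\le i}e^{\zeta_j}\Bigr)^+.$$
So $a_n/n$ tends to the expectation in the lemma. Spitzer's identity [18] states that
$$\sum_{n\ge0}z^na_n=\exp\sum_{j\ge1}\frac{z^j}j\,\mathsf Ee^{\zeta_j^+},\qquad0<z<1.$$
Here $\mathsf Ee^{\zeta_j^+}=2-2\Phi(-y\sqrt j/2)$. Multiplying by $(1-z)^2$ and letting $z\uparrow1$ identifies the limit of $a_n/n$ as $\vartheta(y)$.

A change of drift up to the first passage through $x>0$ gives
$$e^x\,\mathsf P\Bigl(\sup_{s\le T}(B_s-s/2)\ge x\Bigr)=\mathsf P\Bigl(\sup_{s\le T}(B_s+s/2)\ge x\Bigr).$$
Integrating over $x$,
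$$\mathsf E\sup_{s\le T}e^{B_s-s/2}=1+\mathsf E\sup_{s\le T}(B_s+s/2)\sim T/2\qquad(T\to\infty).$$
Apply Lemma 4 with $T=ny^2$ and mesh $y^2$, and let $n\to\infty$. This gives
$$\{1-\omega(3y^2/2)\}\,y^2/2\le\vartheta(y)\le y^2/2.\qquad\square$$

**7. Concluding remarks.** The factor $\log m$ in Theorem 3 is the cost of following each path to expiration. If responses depend only on $(S_n,S_{n+1})$, a path can instead be assembled from independent transitions, each tilted by $\kappa_n/D$. Using the odd values of $n$ or the even values with equal probability gives a variance of at most $2D$ in our two settings. This amounts to drawing fresh transitions at every date.

Two questions remain open. We have found the order but not the constant in Theorem 4. We have also not determined whether about $K\log m$ paths suffice for the full Longstaff–Schwartz algorithm, in which the exercise rule defining each response is estimated from the same paths.
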